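\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}

\title{\textbf{Calibrating unmeasured confounders one at a time:\\ sharp bounds from relative odds ratios}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated sensitivity analysis compares unmeasured confounding with the confounding due to a measured covariate. The comparison is usually argued for one unmeasured variable, but it must hold for all of them jointly, and their number is unknown. We instead restrict each confounder separately, given the covariates and the confounders preceding it in some order, and limit neither their number nor their joint strength. Suppose each confounder's odds ratio $\Lambda$ with treatment and odds ratio $R$ with the outcome, dichotomized at any threshold, satisfy $\Lambda\le\{2R/(1+R)\}^\gamma$. For $\gamma<1$, we show that an observed risk $m$ confines the corresponding counterfactual risk between the $\mathrm{Beta}(1+\gamma,1-\gamma)$ and $\mathrm{Beta}(1-\gamma,1+\gamma)$ distribution functions at $m$. Under a moment condition, this gives sharp closed-form bounds on the average treatment effect. For bounded outcomes, the restriction becomes uninformative at $\gamma=1$, and limits on each confounder's strength alone are always uninformative. For binary outcomes, we determine exactly which restrictions on $(\Lambda,R)$ are informative: a finite list of permitted pairs is informative if and only if every pair has $\Lambda<R\log R/(R-1)$. Again for binary outcomes, we give a nonparametric benchmark for $\gamma$ and confidence intervals that account for its estimation, when nuisance functions are estimated faster than $n^{-1/4}$.
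\end{abstract}

\section{Introduction}\label{sec:intro}

An observational study identifies a causal effect by adjustment only if the relevant confounders were recorded. Because this cannot be verified, researchers report how their conclusions would change under a given amount of unmeasured confounding. To decide what amount is plausible, they often turn to the covariates they did record. \citet{mcclean} formalized this practice with \emph{calibrated sensitivity models}, which assume
\begin{equation}\label{eq:csm}
U\le \Gamma M,
\end{equation}
where $U$ quantifies unmeasured confounding and $M$ is the analogous quantity for a measured covariate.

\bigskip

The two sides of \eqref{eq:csm} describe different kinds of object. The benchmark $M$ refers to one covariate or group of covariates, while $U$ refers to everything that was left out. An expert may believe that no omitted variable is a worse confounder than age, and still have no idea whether two or two hundred variables were omitted. The concern that many modest confounders can together explain a large association is a long-standing objection to sensitivity analysis \citep{fewell,groenwold,ioannidis}. It raises a basic question about calibration: \emph{if each unmeasured confounder resembles a measured one, and there may be any number of them, can anything be concluded?}

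\bigskip

One might expect the answer to be no, since biases accumulate. We show that the answer can be yes. Every confounder uses up some of the unexplained variation in the outcome, and there is only a finite amount to use. If each confounder must explain enough of the outcome in return for the bias it creates, then the total bias is limited, even when the confounders jointly come arbitrarily close to determining treatment. Our main restriction is
\begin{equation}\label{eq:main}
\Lambda\le\Big(\frac{2R}{1+R}\Big)^{\gamma},
\end{equation}
where $\Lambda$ and $R$ are a confounder's odds ratios with treatment and outcome, given the covariates and the confounders that precede it in some order. For weak confounders, \eqref{eq:main} says approximately that $\log\Lambda\le(\gamma/2)\log R$. The parameter $\gamma$ describes a single variable, so it can be calibrated against a single variable.

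\bigskip

We make three contributions. First, we solve the partial identification problem under \eqref{eq:main} (Theorem~\ref{thm:main}). For $\gamma<1$, if the observed risk in one arm is $m$, the sharp upper bound on the corresponding counterfactual risk in the other arm is
\begin{equation}\label{eq:G}
G_\gamma(m)=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^m\Big(\frac{1-t}{t}\Big)^{\gamma}dt.
\end{equation}
The bound holds for every finite number of confounders, which may be discrete or continuous, dependent, and interacting. Imposing \eqref{eq:main} at every threshold of a real outcome gives sharp bounds on the average treatment effect (ATE) under a moment condition. For bounded outcomes the restriction loses all force at $\gamma=1$, and the restrictions of \citet{mcclean}, imposed one confounder at a time, have no force at any positive level (Proposition~\ref{prop:strength}).

\bigskip

Second, for binary outcomes we treat every possible restriction on the pair $(\Lambda,R)$ (Theorem~\ref{thm:general}). We give a necessary and sufficient condition for informative bounds, along with explicit bounds whose exponents are exact for rare outcomes. The critical curve is $\Lambda=R\log R/(R-1)$. For example, enough confounders that each triple the odds of the outcome can explain any association if their treatment odds ratio is $1.65$, but not if it is $1.64$.

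\bigskip

Third, for binary outcomes we define a nonparametric benchmark for $\gamma$. We construct $\sqrt n$-consistent estimators of the calibrated bounds, provided the calibrated level is below one and the nuisance functions are estimated faster than $n^{-1/4}$ (Theorem~\ref{thm:est}).

\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the setup and reviews related work. Section~\ref{sec:models} defines and interprets the models. Section~\ref{sec:id} derives the bounds, and Section~\ref{sec:est} treats estimation and inference. Section~\ref{sec:ill} gives a numerical illustration, and Section~\ref{sec:disc} discusses limitations. Proofs are in the supplementary materials.

\section{Setup and background}\label{sec:setup}

\subsection{Notation}

We write $o(p)=p/(1-p)$ for the odds, $\P_n$ for the sample average, and $\|\cdot\|_2$ for the $L_2(\P)$ norm. For $\gamma\in(-1,1)$, the function $G_\gamma$ in \eqref{eq:G} is the $\mathrm{Beta}(1-\gamma,1+\gamma)$ distribution function, with $G_0(m)=m$. It satisfies $G_{-\gamma}(m)=1-G_\gamma(1-m)$ and is concave when $\gamma\ge0$. This family has monotone likelihood ratios and mean $(1-\gamma)/2$. Hence, for $0<m<1$, the value $G_\gamma(m)$ is strictly increasing in $\gamma$ and tends to one as $\gamma\uparrow1$.

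\subsection{Data, assumptions, and the average treatment effect}

We observe independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$, and an integrable real outcome $Y$. For any collection of covariates $V$, let
\[
\pi_a(V)=\P(A=a\mid V),\quad \mu_a(V)=\E(Y\mid A=a,V),\quad S_a(y\mid V)=\P(Y>y\mid A=a,V).
\]
We call $S_a(y\mid V)$ a \emph{risk}. For a binary outcome the only relevant risk is $\mu_a(V)$. Throughout, $\varepsilon\le\pi_1(X)\le1-\varepsilon$ for some $\varepsilon>0$.

The unmeasured confounders are $W_1,\dots,W_N$, where $N$ is finite but unrestricted. All variables take values in standard Borel spaces. Let $V_0=X$ and $V_k=(X,W_1,\dots,W_k)$.

\begin{definition}
An \emph{extension} of the observed distribution is a joint distribution of $(V_N,A,Y^0,Y^1)$, with integrable potential outcomes, such that $(X,A,Y^A)$ has the observed distribution, $0<\pi_1(V_N)<1$ almost surely, and each $Y^a$ is independent of $A$ given $V_N$.
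\end{definition}

The target is the ATE, $\psi_*=\E(Y^1-Y^0)$. Bounds are \emph{sharp} for a model if they equal the infimum and supremum over all extensions in the model, of any length $N$.

\subsection{Sensitivity analyses with several confounders}

Most sensitivity models allow a vector of unmeasured confounders by bounding its joint strength. This is true of odds ratio models \citep{rosenbaum,tan}, of the bounding factor that \citet{ding} developed from the conditions of \citet{cornfield}, of explained variance models \citep{cinelli,chernozhukov}, and of the calibrated models of \citet{mcclean}. Such bounds can be applied to one confounder after another, but the result deteriorates as $N$ grows. \citet{fewell} and \citet{groenwold} study this accumulation by simulation. \citet{loh} extrapolate the sequence of adjusted estimates to a hypothesized number of further confounders.

The closest precedent for our restriction is the proportional selection idea of \citet{altonji} and \citet{oster}. In particular, Oster scales the movement of a regression coefficient by the movement of $R^2$, so that unexplained variance acts as a budget for bias. Those analyses use linear or probit index models and restrict the aggregate omitted index. We are not aware of earlier sharp nonparametric bounds that use only restrictions on individual confounders and stay informative uniformly in $N$.

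Several of our tools come from the theory of gambling. Bounding all strategies by one supermartingale is the method of \citet{dubins}. The function $G_\gamma$ is the scale function of a limiting diffusion, and the exponents in Theorem~\ref{thm:general} play the role of Lundberg's coefficient in ruin theory. Model~\ref{mod:fx} is preserved under compounding in the same way as the riskiness index of \citet{aumann}.

\section{One confounder at a time: models and interpretation}\label{sec:models}

\subsection{The relative odds ratio model}

Fix a confounder $W_k$, an arm $a$, a threshold $y$, and a value $v$ of $V_{k-1}$. A \emph{contrast} is a pair of values $w,\widetilde w$ of $W_k$ with $S_a(y\mid v,w)>S_a(y\mid v,\widetilde w)$. Its treatment and outcome odds ratios are
\[
\Lambda=\exp\left|\log\frac{o\{\pi_1(v,w)\}}{o\{\pi_1(v,\widetilde w)\}}\right|\in[1,\infty),\qquad
R=\frac{o\{S_a(y\mid v,w)\}}{o\{S_a(y\mid v,\widetilde w)\}}\in(1,\infty].
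\]
A statement about ``every contrast'' applies to each $k$, $a$ and $y$, to almost every $v$, and to all $w,\widetilde w$ in a set of conditional probability one.

\begin{model}[Relative odds ratio, level $\gamma\ge0$]\label{mod:or}
Every contrast satisfies $\Lambda\le\{2R/(1+R)\}^\gamma$, where the right side is $2^\gamma$ if $R=\infty$.
\end{model}

The quantity $\Lambda$ is the one bounded in the odds ratio model of \citet{mcclean}. Here its bound depends on how strongly the same contrast predicts the outcome. Calibration sets $\gamma=\Gamma M$, where $M$ is a level attained by measured covariates. Then $\Gamma=1$ says that no single unmeasured confounder is worse than the benchmark.

\subsection{Two more models}

Model~\ref{mod:or} is best suited to binary or ordered confounders. For a group of variables, it is more natural to restrict an average. For $0<m<1$, define
\[
d_\gamma(m,m')=\int_m^{m'}\Big\{\frac{o(m)}{o(t)}\Big\}^{\gamma}dt.
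\]
When $|\gamma|<1$, this equals $\{G_\gamma(m')-G_\gamma(m)\}/G_\gamma'(m)$.

\begin{model}[Relative effect differences, level $0\le\gamma<1$]\label{mod:fx}
For each $k$, $a$ and $y$, with $m=S_a(y\mid V_{k-1})$ and $m'=S_a(y\mid V_k)$, almost surely on $\{0<m<1\}$,
\[
\E\{d_\gamma(m,m')\mid A=1-a,V_{k-1}\}\ \le\ 0\ \le\ \E\{d_{-\gamma}(m,m')\mid A=1-a,V_{k-1}\}.
\]
\end{model}

To interpret this, expand $d_\gamma(m,m')=m'-m-\gamma\,\mathrm{KL}(m'\,\|\,m)+O(\gamma^2)$, where $\mathrm{KL}$ is the Kullback--Leibler divergence between Bernoulli distributions. The average of $m'-m$ in the opposite arm is the bias removed by adjusting for $W_k$. Thus, to first order, $\gamma$ bounds the bias per unit of information gained about the outcome.

The last model lets the researcher list the permitted pairs directly. For instance, the list could contain the pairs found among the measured covariates.

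\begin{model}[Benchmark set $\cB$]\label{mod:set}
The outcome is binary, and every contrast has $(\Lambda,R)\in\cB$, where $\cB$ is a given nonempty subset of $[1,\infty)\times(1,\infty)$.
\end{model}

\subsection{Interpreting the models}

Each model describes the effect of adding a variable to those already adjusted for, averaging over those not yet added. A measured benchmark has the same form, since it is averaged over all unmeasured confounders. The restriction need only hold for one ordering of the confounders, and the researcher does not have to know which. Prevalences are unrestricted and may depend arbitrarily on earlier confounders.

A variable that leaves the risk unchanged has no contrasts, so it may predict treatment arbitrarily well. The variables that the models exclude are those that shift the risk slightly and treatment strongly.

\section{Partial identification}\label{sec:id}

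Let $q_a(\cdot\mid X)$ be the quantile function of $Y$ given $A=a$ and $X$. For $\gamma\in(-1,1)$, define
\begin{align*}
\theta_a(X;\gamma)&=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^1q_a(p\mid X)\Big(\frac{p}{1-p}\Big)^{\gamma}dp,\\
B_a(\gamma)&=\E\{\one(A=a)Y+\one(A\ne a)\,\theta_a(X;\gamma)\},\\
\cU(\gamma)&=B_1(\gamma)-B_0(-\gamma),\qquad \cL(\gamma)=\cU(-\gamma).
\end{align*}
Here $\theta_a(X;\gamma)$ is the mean of the distribution with survival function $G_\gamma\{S_a(\cdot\mid X)\}$. For a binary outcome it is simply $G_\gamma\{\mu_a(X)\}$.

For bounded $Y$, define $\cL(1)$ and $\cU(1)$ as the limits when $\gamma\uparrow1$. In these limits $\theta_a$ becomes an endpoint of the conditional support of $Y$. Every extension has $\psi_*\in[\cL(1),\cU(1)]$, because positivity keeps counterfactual outcomes in that support. For binary $Y$ with $0<\mu_a(X)<1$, these are the no-assumption bounds of \citet{manski}.

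\subsection{Restricting strength alone}

We first consider the three measures of confounding in \citet{mcclean}, imposed on each confounder separately.

\begin{proposition}\label{prop:strength}
Suppose $Y$ is bounded, and let $b>0$. Every value in $(\cL(1),\cU(1))$ is the ATE of an extension in which, for every $k$ and $a$, each of the following is at most $b$:
\begin{enumerate}
\item the largest log odds ratio between treatment and $W_k$ given $V_{k-1}$;
\item the effect difference $|\E\{\mu_1(V_k)-\mu_0(V_k)\}-\E\{\mu_1(V_{k-1})-\mu_0(V_{k-1})\}|$;
\item the regression difference $\|\mu_a(V_{k-1})-\E\{\mu_a(V_k)\mid A=1-a,V_{k-1}\}\|_2$.
\end{enumerate}
\end{proposition}

Therefore, the claim that no unmeasured confounder is stronger than a measured one does not by itself narrow the bounds. The situation changes when strength is measured in relative terms.

\subsection{Sharp bounds for any number of confounders}

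\begin{theorem}[Sharp bounds]\label{thm:main}
Let $0\le\gamma<1$, and suppose $\E|Y|^r<\infty$ for some $r>1/(1-\gamma)$.
\begin{enumerate}
\item[(i)] Model~\ref{mod:or} implies Model~\ref{mod:fx} at the same level. Under either model, for every $N$, almost surely for all $a$ and $y$,
\begin{equation}\label{eq:dist}
G_{-\gamma}\{S_a(y\mid X)\}\le\P(Y^a>y\mid A=1-a,X)\le G_\gamma\{S_a(y\mid X)\}.
\end{equation}
Consequently, $B_a(-\gamma)\le\E(Y^a)\le B_a(\gamma)$ and $\cL(\gamma)\le\psi_*\le\cU(\gamma)$.
\item[(ii)] These bounds on $\psi_*$ and $\E(Y^a)$ are sharp for both models. Every value strictly between the bounds is attained in Model~\ref{mod:or}, with binary confounders that are independent and identically distributed given $(X,A)$.
\item[(iii)] If $Y$ is bounded, the sharp bounds on $\psi_*$ under Model~\ref{mod:or} at any level of one or more are $\cL(1)$ and $\cU(1)$.
\end{enumerate}
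\end{theorem}

The following heuristic explains the form of the bound. As confounders are added, the risk $m$ is a martingale in arm $a$. A weak confounder that moves $m$ by $\pm\delta m(1-m)$ can give it a drift of about $\gamma\delta^2m(1-m)/2$ in the opposite arm. A function $G$ cancels this drift when $G''/G'=-\gamma/\{m(1-m)\}$, which gives $G'\propto o^{-\gamma}$. This is integrable exactly when $\gamma<1$. The main step in the proof is to show that confounders with large effects or extreme prevalences cannot do better.

The proof also shows that if each $W_k$ satisfies Model~\ref{mod:fx}, then so does the whole vector, viewed as a single confounder, \emph{at the same level}. On this scale, a bound on each confounder is also a bound on the aggregate $U$ in \eqref{eq:csm}.

Theorem~\ref{thm:main} gives a Cornfield-type condition that does not involve the number of confounders.

\begin{corollary}\label{cor:cornfield}
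Suppose $X$ is constant and $Y$ is binary, with $0<\mu_0<\mu_1<1$. Let $\gamma_0\in(0,1)$ solve $G_{\gamma_0}(\mu_0)=\mu_1$. Under Model~\ref{mod:or}, the average effect on the treated must be positive if $\gamma<\gamma_0$, and can be zero if $\gamma>\gamma_0$.
\end{corollary}

\subsection{Which benchmarks are informative?}

We now turn to an arbitrary set $\cB$. For $R>1$ and real $s$, let
\[
F(R,s)=\frac{1}{1-1/R}\int_{1/R}^1z^{s-1}dz .
\]
This equals $(1-R^{-s})/\{s(1-R^{-1})\}$ for $s\ne0$, and $R\log R/(R-1)$ for $s=0$. As a function of $s$ it decreases strictly from $\infty$ to $0$, with $F(R,1)=1$. Each pair therefore has unique nonnegative exponents $\alpha(\Lambda,R)$ and $\beta(\Lambda,R)$ such that
\[
F\{R,1-\alpha(\Lambda,R)\}=\Lambda,\qquad F\{R,1+\beta(\Lambda,R)\}=1/\Lambda .
\]
Let $\alpha$ and $\beta$ be their suprema over $\cB$.

\begin{theorem}[All odds ratio benchmarks]\label{thm:general}
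Consider one covariate stratum, so that $X$ is constant, and a binary outcome with $\mu_a=m\in(0,1)$. Let $\underline u(m)$ and $\overline u(m)$ be the sharp bounds on $\P(Y^a=1\mid A=1-a)$ under Model~\ref{mod:set}.
\begin{enumerate}
\item[(i)] If $\alpha\ge1$, then $\underline u(m)=0$ and $\overline u(m)=1$.
\item[(ii)] If $\alpha<1$, then $\alpha\le\beta\le\alpha/(1-\alpha)$. With $H$ the $\mathrm{Beta}(1-\alpha,1+\beta)$ distribution function,
\[
0<1-H(1-m)\le\underline u(m)\le\overline u(m)\le H(m)<1.
\]
\item[(iii)] If $\alpha<1$, the exponents in (ii) are exact: as $m\to0$,
\[
\overline u(m)=m^{1-\alpha+o(1)},\qquad\underline u(m)=m^{1+\beta+o(1)}.
\]
\end{enumerate}
In particular, a finite set $\cB$ gives informative bounds if and only if all its pairs satisfy
\begin{equation}\label{eq:curve}
\Lambda<\frac{R\log R}{R-1}.
\end{equation}
\end{theorem}

Condition~\eqref{eq:curve} can be checked from two odds ratios. If a measured covariate lies on or above the curve, then unmeasured confounders with the same odds ratios can produce any counterfactual risk arbitrarily close to zero or one. If finitely many benchmarks all lie below it, no number of such confounders can. We do not claim that the bounds in (ii) are sharp beyond their exponents.

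\section{Estimation and inference}\label{sec:est}

In this section $Y$ is binary. A \emph{benchmark} $i=(a,J)$ consists of an arm and a group of covariates to leave out, chosen from a fixed finite list. Write $m_i=\mu_a(X_{-J})$ and $m_i'=\mu_a(X)$.

\begin{assumption}\label{as:reg}
For both arms, $\varepsilon\le\mu_a(X)\le1-\varepsilon$. For every benchmark, $\P(m_i\ne m_i')>0$.
\end{assumption}

\begin{definition}[Measured confounding]
Let $D_i(\gamma)=\E\{\one(A\ne a)\,d_\gamma(m_i,m_i')\}$, let $\gamma_i$ solve $D_i(\gamma_i)=0$, and set $M=\max_i|\gamma_i|$.
\end{definition}

The root exists and is unique (Appendix~\ref{app:est}). Thus $|\gamma_i|$ is the smallest level at which $X_J$ satisfies the inequalities of Model~\ref{mod:fx} in arm $a$, on average over the other covariates. Averaging avoids a supremum over strata, so no parametric projection is needed. The model itself applies within strata, and the choice of $\Gamma$ should allow for that.

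Since $\cU$ is increasing, the calibrated bounds $\cL(\Gamma M)$ and $\cU(\Gamma M)$ are the smallest and largest of the numbers $\cU(\sigma\Gamma\gamma_i)$, over $i$ and $\sigma\in\{-1,1\}$. We estimate each by the standard one-step method \citep[see][]{kennedy}. Let $\omega_a=\pi_{1-a}/\pi_a$ and $\zeta_i(X_{-J})=\E\{\partial_md_{\gamma_i}(m_i,m_i')\mid A\ne a,X_{-J}\}$. Define
\begin{align*}
\chi_i&=\one(A\ne a)\,d_{\gamma_i}(m_i,m_i')\\
&\quad+\one(A=a)\big\{\omega_a(X)\,\partial_{m'}d_{\gamma_i}(m_i,m_i')(Y-m_i')+\omega_a(X_{-J})\,\zeta_i(X_{-J})(Y-m_i)\big\},\\
\phi_a(\gamma)&=\one(A\ne a)\,G_\gamma\{\mu_a(X)\}+\one(A=a)\big[Y+\omega_a(X)\,G_\gamma'\{\mu_a(X)\}\{Y-\mu_a(X)\}\big],
\end{align*}
and $\phi(\gamma)=\phi_1(\gamma)-\phi_0(-\gamma)$.

\begin{definition}\label{def:est}
On an independent sample, estimate the propensity scores, outcome regressions and functions $\zeta_i$, and form pilot estimates $\widetilde\gamma_i$. Substitute these to obtain $\widehat\chi_i$ and $\widehat\phi$. Set
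\[
\widehat\gamma_i=\widetilde\gamma_i-\frac{\P_n\widehat\chi_i}{\P_n\{\one(A\ne a)\,\partial_\gamma d_{\widetilde\gamma_i}(\widehat m_i,\widehat m_i')\}},\qquad
\widehat\cU_{i,\sigma}=\P_n\widehat\phi(\sigma\Gamma\widehat\gamma_i).
\]
If some $\Gamma|\widehat\gamma_i|\ge1$, report the no-assumption bounds instead.
\end{definition}

\begin{theorem}\label{thm:est}
Suppose $Y$ is binary, Assumption~\ref{as:reg} holds, $\Gamma M<1$, and
\begin{enumerate}
\item the estimated probabilities are bounded away from zero and one, and the $\widehat\zeta_i$ are bounded;
\item the $L_2$ errors of all nuisance estimators, and the errors $|\widetilde\gamma_i-\gamma_i|$, are $o_\P(n^{-1/4})$.
\end{enumerate}
Then, for each $i$ and $\sigma$, with $g=\sigma\Gamma\gamma_i$,
\begin{equation}\label{eq:if}
\widehat\cU_{i,\sigma}-\cU(g)=(\P_n-\E)\Big\{\phi(g)-\sigma\Gamma\,\frac{\cU'(g)}{D_i'(\gamma_i)}\,\chi_i\Big\}+o_\P(n^{-1/2}).
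\end{equation}
\end{theorem}

The second term in \eqref{eq:if} is the uncertainty due to estimating measured confounding, which \citet{mcclean} showed should not be ignored. Let $\widehat s_{i,\sigma}^{\,2}$ be the sample variance of the estimated influence function, with the derivatives $\cU'$ and $D_i'$ replaced by their sample versions.

\begin{corollary}\label{cor:ci}
Suppose the conditions of Theorem~\ref{thm:est} hold, the influence functions in \eqref{eq:if} have positive variance, and Model~\ref{mod:or} or Model~\ref{mod:fx} holds at level $\Gamma M$. Let $z$ be the $1-\tau/2$ standard normal quantile. Then
\[
\Big[\min_{i,\sigma}\big(\widehat\cU_{i,\sigma}-z\widehat s_{i,\sigma}/\sqrt n\big),\ \max_{i,\sigma}\big(\widehat\cU_{i,\sigma}+z\widehat s_{i,\sigma}/\sqrt n\big)\Big]
\]
covers $\psi_*$ with probability at least $1-\tau+o(1)$. The largest benchmark need not be unique.
\end{corollary}

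\section{Numerical illustration}\label{sec:ill}

Suppose the risk among controls is $0.10$. Table~\ref{tab} shows the sharp bounds on the risk the treated would have had without treatment.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$\gamma$ & Largest $\Lambda$ when $R=3$ & Lower bound & Upper bound\\
\midrule
0.10 & 1.04 & 0.071 & 0.137\\
0.25 & 1.11 & 0.041 & 0.211\\
0.50 & 1.22 & 0.014 & 0.396\\
0.75 & 1.36 & 0.003 & 0.665\\
1.00 & 1.50 & 0 & 1\\
\bottomrule
\end{tabular}
\caption{Sharp bounds under Model~\ref{mod:or} for an observed risk of $0.10$.}
\label{tab}
\end{table}

Consider binary confounders with $R=3$ and $\Lambda\le1.1$. By \citet{ding}, each can multiply the counterfactual risk by at most $\Lambda R/(\Lambda+R-1)\le3.3/3.1$. Multiplying these factors gives a vacuous bound at $N=37$. However, such confounders satisfy Model~\ref{mod:or} with $\gamma=0.25$, so the counterfactual risk is below $0.212$ for every $N$. If the risk among the treated is $0.25$, no collection of them can explain the association.

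\section{Discussion: what calibration requires}\label{sec:disc}

Our results separate two kinds of study. When confounders are mainly risk factors and bear only weakly on treatment, an assumption about individual confounders is enough to bound the total bias. This is a quantitative counterpart to the argument that observational studies are most credible for unintended effects of treatment \citep{vandenbroucke}. When confounders can lie above the curve \eqref{eq:curve}, their individual odds ratios are not enough. Some further assumption is then needed, for example on their number, prevalence, or joint strength.

The models remain untestable, and two limitations deserve mention. First, they concern adding confounders in sequence. The bounds remain valid if the restriction is imposed in every order, but we have not shown that they remain sharp under that stronger version of Model~\ref{mod:or}. A restriction on each confounder only given all the others is not covered. Second, in the extremal extensions the confounders nearly determine both outcome and treatment. A researcher who can also bound their joint strength may intersect our bounds with conventional ones. Sharp bounds under both restrictions remain open.

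\newpage
\appendix
{\huge\noindent\textbf{Supplementary Materials}}

\bigskip

\noindent Appendix~\ref{app:valid} proves that the bounds in Theorem~\ref{thm:main} are valid. Appendix~\ref{app:sharp} proves that they are sharp, and establishes Proposition~\ref{prop:strength} and Corollary~\ref{cor:cornfield}. Appendix~\ref{app:general} proves Theorem~\ref{thm:general}. Appendix~\ref{app:est} proves the results in Section~\ref{sec:est}.

\section{Validity of the bounds}\label{app:valid}

In the next two lemmas, $\alpha$ and $\beta$ are any numbers with $0\le\alpha<1$ and $\alpha\le\beta<\infty$. Let $H$ be the $\mathrm{Beta}(1-\alpha,1+\beta)$ distribution function, and let $H[s,t]=\{H(t)-H(s)\}/(t-s)$ denote a chord slope. Define
\[
C(R)=\min\{F(R,1-\alpha),\ 1/F(R,1+\beta)\}\ge1,
\]
with $F(\infty,s)=1/s$. We repeatedly use Chebyshev's association inequality: two functions of a real random variable that are monotone in the same direction have nonnegative covariance.

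\begin{lemma}\label{lem:chord}
If $0\le l<m<h\le1$ and $R=o(h)/o(l)$, then $H[l,m]\ge C(R)\,H[m,h]$.
\end{lemma}

\begin{proof}
By continuity we may assume $l>0$ and $h<1$. Write $C(R)=R^\kappa$, $R_-=o(m)/o(l)$ and $R_+=o(h)/o(m)$, so that $R=R_-R_+$. It suffices to show
\begin{equation}\label{eq:two}
H[l,m]/H'(m)\ge R_-^{\kappa}\qquad\text{and}\qquad H[m,h]/H'(m)\le R_+^{-\kappa}.
\end{equation}

\emph{Step 1: smaller odds ratios.} For $s>0$, the function $x\mapsto\log F(e^x,s)$ tends to zero as $x\downarrow0$ and has second derivative
\[
\frac14\left\{\frac1{\sinh^2(x/2)}-\frac{s^2}{\sinh^2(sx/2)}\right\}.
\]
Because $\sinh(sx/2)/s$ increases in $s$, the function is concave for $s\le1$ and convex for $s\ge1$. Hence
\begin{equation}\label{eq:interp}
F(r,1-\alpha)\ge r^\kappa\quad\text{and}\quad F(r,1+\beta)\le r^{-\kappa}\qquad\text{for }1<r\le R.
\end{equation}

\emph{Step 2: the left chord.} Let $t$ be uniform on $[l,m]$ and let $z=o(t)/o(m)$. Since $\beta\ge\alpha$,
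\[
\frac{H'(t)}{H'(m)}=z^{-\alpha}\Big(\frac{1-t}{1-m}\Big)^{\beta-\alpha}\ge z^{-\alpha}.
\]
The density of $z$ on $[1/R_-,1]$ is proportional to $\{1+o(m)z\}^{-2}$, which is decreasing. Thus $\E(z^{-\alpha})$ is at least its value under the uniform distribution, namely $F(R_-,1-\alpha)$. With \eqref{eq:interp}, this gives the first inequality in \eqref{eq:two}.

\emph{Step 3: the right chord.} Abbreviate $r=R_+$. There is $\vartheta\in(0,1)$ with $h/m=r^\vartheta$ and $(1-h)/(1-m)=r^{-(1-\vartheta)}$. Let $t$ be uniform on $[m,h]$, and define $T_1,T_2\in[0,1]$ by
\[
t/m=r^{\vartheta T_1},\qquad(1-t)/(1-m)=r^{-(1-\vartheta)T_2}.
\]
Their densities at $x$ are proportional to $r^{\vartheta x}$ and $r^{-(1-\vartheta)x}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\frac{H[m,h]}{H'(m)}=\E\big\{(r^{-\alpha T_1})^{\vartheta}(r^{-\beta T_2})^{1-\vartheta}\big\}\le\{\E(r^{-\alpha T_1})\}^{\vartheta}\{\E(r^{-\beta T_2})\}^{1-\vartheta}.
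\end{equation}
Let $I(s)=\int_0^1r^{-sx}dx$, so that $F(r,s)=I(s)/I(1)$. The density of $T_1$ is increasing, and association gives $I(\alpha)I(1-\alpha)\le I(1)$. Therefore
\[
\E(r^{-\alpha T_1})\le I(\alpha)\le1/F(r,1-\alpha)\le r^{-\kappa}.
\]
The density of $T_2$ has an increasing ratio to the density $r^{-x}/I(1)$. Therefore
\[
\E(r^{-\beta T_2})\le I(1+\beta)/I(1)=F(r,1+\beta)\le r^{-\kappa}.
\]
Substituting in \eqref{eq:holder} gives the second inequality in \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lem:super}
Fix $a$ and $y$, and let $m_k=S_a(y\mid V_k)$. If every contrast has $\Lambda\le C(R)$, then $H(m_k)$ and $H(1-m_k)$ are supermartingales with respect to $(V_k)$, conditionally on $A=1-a$.
\end{lemma}

\begin{proof}
Condition on $V_{k-1}=v$. Let $P$ and $Q$ be the conditional distributions of $W_k$ in arms $a$ and $1-a$. They are equivalent by positivity. By Bayes' rule, $L=dQ/dP$ is proportional to $\pi_{1-a}(v,\cdot)/\pi_a(v,\cdot)$.

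Write $m=m_{k-1}$ and $\Delta(w)=S_a(y\mid v,w)-m$. Iterated expectations give $\E_P\Delta=0$. If $\Delta=0$ almost surely there is nothing to prove. Otherwise $\Delta$ takes both signs with positive probability. Where $\Delta(w)\neq0$, let $\xi(w)$ be the slope of the chord of $H$ between $m$ and $m+\Delta(w)$.

If $\Delta(w)>0>\Delta(\widetilde w)$, then $(w,\widetilde w)$ is a contrast, and Lemma~\ref{lem:chord} gives
\[
L(w)\xi(w)\le\Lambda L(\widetilde w)\xi(w)\le C(R)L(\widetilde w)\xi(w)\le L(\widetilde w)\xi(\widetilde w).
\]
Hence there is a finite constant $c$ with $L\xi\le c$ on $\{\Delta>0\}$ and $L\xi\ge c$ on $\{\Delta<0\}$. It follows that
\[
\E_Q\{H(m+\Delta)-H(m)\}=\E_P\{L\xi\Delta\,\one(\Delta\ne0)\}\le c\,\E_P\Delta=0.
\]
Replacing every risk by its complement leaves the pairs $(\Lambda,R)$ unchanged. This proves the claim for $H(1-m_k)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(i)}

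Take $\alpha=\beta=\gamma$, so that $H=G_\gamma$. If $z$ is uniform on $[1/R,1]$, then $\E z=(1+R)/(2R)$. Jensen's inequality gives
\[
F(R,1-\gamma)=\E(z^{-\gamma})\ge(\E z)^{-\gamma},\qquad F(R,1+\gamma)=\E(z^\gamma)\le(\E z)^\gamma.
\]
Thus $C(R)\ge\{2R/(1+R)\}^\gamma$, and Lemma~\ref{lem:super} applies under Model~\ref{mod:or}. Given $A=1-a$, the process $G_\gamma(m_k)$ is a supermartingale, and $G_{-\gamma}(m_k)=1-G_\gamma(1-m_k)$ is a submartingale. These two properties are equivalent to Model~\ref{mod:fx}, by the formula for $d_\gamma$ and because a risk of zero or one never changes again. By iterated expectations, they also hold for the single step from $V_0$ to $V_N$.

Now assume Model~\ref{mod:fx}. By the definition of an extension, and since $s\le G_\gamma(s)$,
\[
\P(Y^a>y\mid A=1-a,X)=\E(m_N\mid A=1-a,X)\le\E\{G_\gamma(m_N)\mid A=1-a,X\}\le G_\gamma(m_0).
\]
The lower bound follows in the same way from $s\ge G_{-\gamma}(s)$. Taking rational $y$ and using right continuity gives \eqref{eq:dist} for all $y$ simultaneously.

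The exponent $r'$ conjugate to $r$ satisfies $\gamma r'<1$. By H\"older's inequality and $\pi_a(X)\ge\varepsilon$,
\begin{equation}\label{eq:dom}
\E\int_0^1|q_a(p\mid X)|\{o(p)^\gamma+o(p)^{-\gamma}\}\,dp<\infty.
\end{equation}
So the bounding distributions have integrable means $\theta_a(X;\pm\gamma)$, and the stochastic ordering \eqref{eq:dist} gives the bounds on $\E(Y^a)$ and $\psi_*$. \qed

\section{Sharpness}\label{app:sharp}

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}

If $\gamma=0$, the bounds coincide and are attained with no confounders. Otherwise fix $0<g<\kappa_0<\gamma$.

\emph{Step 1: construction.} Let $|\kappa|\le\kappa_0$ and $0<\delta\le1/4$. Put $\eta_0=\kappa\delta/4$ and $\eta_1=-\kappa\delta/4$. Draw $(X,A)$ from its observed distribution. Given $X$ and $A=a$, draw $W_1,\dots,W_N\in\{-1,1\}$ independently with mean $\eta_a$.

For $|c|\le1/2$, the map $T_c(s)=s+cs(1-s)$ is an increasing bijection of $[0,1]$. For each $a\in\{0,1\}$, define
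\[
S_{a,0}(y)=S_a(y\mid X),\qquad S_{a,k}(y)=T_{c_{a,k}}\{S_{a,k-1}(y)\},\qquad c_{a,k}=\delta(W_k-\eta_a).
\]
Note that $\delta/2\le|c_{a,k}|\le2\delta$. Each $S_{a,k}$ is a survival function determined by $V_k$. Given $(V_N,A)$, draw $Y^0$ and $Y^1$ independently from $S_{0,N}$ and $S_{1,N}$.

Ignorability and positivity hold by construction. The inequalities
\begin{equation}\label{eq:tails}
S_{a,N}\le2^NS_{a,0},\qquad1-S_{a,N}\le2^N(1-S_{a,0})
\end{equation}
show that the potential outcomes are integrable. Given $X$ and $A=a$, the process $S_{a,k}(y)$ is a martingale. Hence $S_a(y\mid V_k)=S_{a,k}(y)$ for every $k$. The case $k=0$ shows that the observed distribution is reproduced, so we have an extension.

\emph{Step 2: the model holds.} All remainders below are uniform in $s\in(0,1)$, $\kappa$, $k$ and $N$. For $|c|\le2\delta$,
\begin{equation}\label{eq:logit}
\log\frac{o\{T_c(s)\}}{o(s)}=\log\frac{1+c(1-s)}{1-cs}=c+O(\delta^2).
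\end{equation}
Every contrast therefore has $\log R=2\delta+O(\delta^2)$, so $\log\{2R/(1+R)\}=\delta+O(\delta^2)$. Meanwhile, $\log\Lambda=4\operatorname{artanh}|\eta_0|=|\kappa|\delta+O(\delta^3)$. Since $\kappa_0<\gamma$, Model~\ref{mod:or} holds for all sufficiently small $\delta$, whatever the values of $\kappa$ and $N$.

\emph{Step 3: the limit in $N$.} Take $\kappa=\kappa_0$, and condition on $X$ and $A=0$. Then $\E(c_{1,k})=\kappa_0\delta^2/2$ and $\E(c_{1,k}^2)=\delta^2+O(\delta^3)$. Substituting $t=T_x(s)$ in the definition of $d_g$ and using \eqref{eq:logit},
\[
d_g\{s,T_c(s)\}=s(1-s)\int_0^c\{1-gx+O(\delta^2)\}\,dx=s(1-s)\{c-gc^2/2+O(\delta^3)\}.
\]
At $c=c_{1,k}$, the mean of this expression is $s(1-s)\delta^2\{(\kappa_0-g)/2+O(\delta)\}$, which is nonnegative for small $\delta$.

Thus, for every $y$, the process $G_g\{S_{1,k}(y)\}$ is a bounded submartingale. It converges almost surely, and so does $S_{1,k}(y)$. The step taken from $s$ has size at least $\delta s(1-s)/2$, so the limit lies in $\{0,1\}$, where $G_g(s)=s$. By bounded convergence,
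\[
\lim_{N\to\infty}\E\{S_{1,N}(y)\mid A=0,X\}=\lim_{N\to\infty}\E[G_g\{S_{1,N}(y)\}\mid A=0,X]\ge G_g\{S_{1,0}(y)\}.
\]
Also,
\[
\E(Y^1\mid A=0,X)-\mu_1(X)=\int\big[\E\{S_{1,N}(y)\mid A=0,X\}-S_{1,0}(y)\big]\,dy,
\]
and the integrand is nonnegative because $\E(c_{1,k})\ge0$. Fatou's lemma gives $\liminf_N\E(Y^1)\ge B_1(g)$.

Given $A=1$, we have $\E(c_{0,k})=-\kappa_0\delta^2/2$. Since $1-T_c(s)=T_{-c}(1-s)$, the same argument applies to $1-S_{0,k}$ and gives $\limsup_N\E(Y^0)\le B_0(-g)$. Hence $\liminf_N\psi_*\ge\cU(g)$. For $\kappa=-\kappa_0$ the roles of the arms are exchanged, giving $\limsup_N\E(Y^1)\le B_1(-g)$, $\liminf_N\E(Y^0)\ge B_0(g)$, and $\limsup_N\psi_*\le\cL(g)$.

\emph{Step 4: intermediate values.} Let $t\in(\cL(\gamma),\cU(\gamma))$. By \eqref{eq:dom}, each $B_a$ is continuous on $[-\gamma,\gamma]$, so we can choose $g$ with $\cL(g)<t<\cU(g)$. Take any sufficiently small $\delta$, and then $N$ large. The ATE exceeds $t$ at $\kappa=\kappa_0$ and is below $t$ at $\kappa=-\kappa_0$. It is continuous in $\kappa$, by \eqref{eq:tails} and dominated convergence, so it equals $t$ for some $\kappa$. The argument for $\E(Y^a)$ is identical. Sharpness for Model~\ref{mod:fx} follows from part (i). \qed

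\subsection*{Proofs of Theorem~\ref{thm:main}(iii), Proposition~\ref{prop:strength}, and Corollary~\ref{cor:cornfield}}

Any value in $(\cL(1),\cU(1))$ lies in $(\cL(\gamma),\cU(\gamma))$ for some $\gamma<1$, and so is attained by the construction above. Model~\ref{mod:or} becomes weaker as its level increases, which proves (iii).

In that construction $\delta$ can be arbitrarily small. The treatment log odds ratios are $O(\delta)$. If $Y$ lies in an interval of length $K$, then
\[
|\mu_a(V_k)-\mu_a(V_{k-1})|\le2\delta\int S_{a,k-1}(y)\{1-S_{a,k-1}(y)\}\,dy\le K\delta/2.
\]
All three quantities in Proposition~\ref{prop:strength} are therefore $O(\delta)$, uniformly in $k$, which proves the proposition.

In Corollary~\ref{cor:cornfield}, the effect on the treated is $\mu_1-\E(Y^0\mid A=1)$. If $\gamma<\gamma_0$, it is at least $\mu_1-G_\gamma(\mu_0)>0$. If $\gamma_0<\gamma<1$, then $G_{-\gamma}(\mu_0)<\mu_1<G_\gamma(\mu_0)$, and part (ii) gives an extension with $\E(Y^0\mid A=1)=\mu_1$. That extension also satisfies the model at every larger level. \qed

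\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Part (ii).} Fix a pair in $\cB$, and write $\alpha_1=\alpha(\Lambda,R)<1$ and $\beta_1=\beta(\Lambda,R)$. By Cauchy--Schwarz, $F(R,1-\alpha_1)F(R,1+\alpha_1)\ge1$. Thus $F(R,1+\alpha_1)\ge1/\Lambda$, and $\beta_1\ge\alpha_1$.

Next, $x\mapsto\log\{1-\exp(-e^x)\}$ is concave, because its derivative is $z/(e^z-1)$ at $z=e^x$. With $s=1-\alpha_1$, this gives $(1-R^{-s})(1-R^{-1/s})\le(1-R^{-1})^2$, that is, $F(R,s)F(R,1/s)\le1$. Thus $F(R,1/s)\le1/\Lambda$, and $1+\beta_1\le1/s$. Taking suprema yields $\alpha\le\beta\le\alpha/(1-\alpha)$.

Because $F$ decreases in its second argument, every pair in $\cB$ has $\Lambda\le C(R)$. The function $H$ is concave, so $H(s)\ge s$. Lemma~\ref{lem:super} now gives
\[
\E(m_N\mid A=1-a)\le H(m),\qquad\E(1-m_N\mid A=1-a)\le H(1-m),
\]
which proves (ii).

\bigskip

\emph{A construction.} The remaining parts use rare protective confounders. Fix $(\Lambda,R)\in\cB$, $0<\delta<\log R$, $\lambda\in\{\Lambda,1/\Lambda\}$, and $K>o(m)$. Let $x_k$ denote the odds of the risk in arm $a$ after $k$ confounders, with $x_0=o(m)$.

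While the current odds $x$ are below $K$, the next confounder is binary. It moves the odds either up to $xe^\delta$ or down to $xe^\delta/R$. In arm $a$, let the odds of a downward move be $\rho\,b(x)$, where
\[
\rho=\frac{e^\delta-1}{1-e^\delta/R},\qquad b(x)=\frac{1+xe^\delta/R}{1+xe^\delta}\in\Big[\frac1{1+Ke^\delta},\,1\Big].
\]
This is the ratio of the upward to the downward change in risk, so the risk is a martingale in arm $a$. In arm $1-a$, let the odds of a downward move be $\lambda\rho\,b(x)$. Once $x_k\ge K$, all later confounders are constant. After $N$ steps, draw $Y^a$ with odds $x_N$, and draw $Y^{1-a}$ independently of everything else with its observed risk. This is an extension, and all its contrasts equal $(\Lambda,R)$.

Let $Q$ denote probability given $A=1-a$. For $t>0$ and $x_k=x<K$, the expected increment of $x_k^t$ under $Q$ has the sign of
\begin{equation}\label{eq:sign}
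1-\lambda\,b(x)\,\frac{\rho\,(1-e^{t\delta}R^{-t})}{e^{t\delta}-1}.
\end{equation}
The fraction in \eqref{eq:sign} is positive and tends to $F(R,t)$ as $\delta\to0$. If $x_k^t$ is a submartingale or supermartingale, it converges, since it is bounded by $(Ke^\delta)^t$. Before stopping, $\log x_k$ moves by one of two fixed nonzero amounts. So in either case, $x_k\to0$ almost surely outside the event $E$ that the process reaches $[K,\infty)$.

\bigskip

\emph{Part (i) and the upper exponent.} Let $t>\max(1-\alpha,0)$. Some pair in $\cB$ has $t>1-\alpha(\Lambda,R)$, so that $F(R,t)<\Lambda$. Use this pair with $\lambda=1/\Lambda$. For small $\delta$, \eqref{eq:sign} is positive, and $x_k^t$ is a submartingale. Therefore $Q(E)\ge\{o(m)/(Ke^\delta)\}^t$. On $E$ the final risk is at least $K/(1+K)$. Letting $N\to\infty$, then $\delta\to0$, and then decreasing $t$ gives
\[
\overline u(m)\ge\frac K{1+K}\Big\{\frac{o(m)}K\Big\}^{\max(1-\alpha,0)}.
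\]
If $\alpha\ge1$, let $K\to\infty$ to obtain $\overline u(m)=1$. Replacing $Y$ by $1-Y$ gives $\underline u(m)=0$, which proves (i). If $\alpha<1$ and $m<1/2$, take $K=1$ to obtain $\overline u(m)\ge m^{1-\alpha}/2$. Since $H(m)=O(m^{1-\alpha})$, the first claim in (iii) follows.

\bigskip

\emph{The lower exponent.} Let $0<t<1+\beta$. Some pair in $\cB$ has $t<1+\beta(\Lambda,R)$, so that $\Lambda F(R,t)>1$. Use this pair with $\lambda=\Lambda$. For sufficiently small $K$ and $\delta$, not depending on $m$, \eqref{eq:sign} is negative, and $x_k^t$ is a supermartingale. Whenever $o(m)<K$, it follows that
\[
\underline u(m)\le Q(E)\le\{o(m)/K\}^t.
\]
On the other hand, $1-H(1-m)$ is of exact order $m^{1+\beta}$. Letting $t\uparrow1+\beta$ completes (iii).

Finally, $\alpha(\Lambda,R)<1$ if and only if $\Lambda<F(R,0)$, which is \eqref{eq:curve}. \qed

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

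\subsection*{Existence and uniqueness of $\gamma_i$}

For $m\ne m'$,
\[
\partial_\gamma d_\gamma(m,m')=-\int_m^{m'}\log\frac{o(t)}{o(m)}\Big\{\frac{o(m)}{o(t)}\Big\}^\gamma dt<0,
\]
so $D_i'<0$. Since $\E(m_i'-m_i\mid A=a)=0$, Assumption~\ref{as:reg} and positivity imply that $m_i'-m_i$ takes both signs with positive probability in arm $1-a$. As $\gamma\to\infty$, $d_\gamma(m,m')$ decreases to zero if $m'>m$ and to $-\infty$ if $m'<m$. By monotone convergence, $D_i(\gamma)\to-\infty$. Similarly, $D_i(\gamma)\to\infty$ as $\gamma\to-\infty$. Hence $D_i$ has exactly one root.

\subsection*{Proof of Theorem~\ref{thm:est}}

Expectations are conditional on the training sample. Let $r_n=o_\P(n^{-1/4})$ be the largest of the errors in condition 2. With probability tending to one, the arguments of $d$ and $G$ lie in compact sets on which these functions have bounded derivatives of every fixed order. For $V=X$ or $V=X_{-J}$, and bounded $f$,
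\begin{equation}\label{eq:weight}
\E\{\one(A=a)\,\omega_a(V)f(V)\}=\E\{\one(A\ne a)f(V)\}.
\end{equation}

By Taylor's theorem, $D_i(\gamma_i)=0$, and the definition of $\zeta_i$, the first term of $\widehat\chi_i$ has mean
\[
D_i'(\gamma_i)(\widetilde\gamma_i-\gamma_i)+\E\big[\one(A\ne a)\{\partial_{m'}d_{\gamma_i}(m_i,m_i')(\widehat m_i'-m_i')+\zeta_i(\widehat m_i-m_i)\}\big]+O_\P(r_n^2).
\]
In the other two terms, iterated expectations replace the residuals by $m_i'-\widehat m_i'$ and $m_i-\widehat m_i$. Replacing their estimated multipliers by the true ones costs $O_\P(r_n^2)$, by Cauchy--Schwarz. By \eqref{eq:weight}, these terms then cancel the expectation in the display. Hence
\[
\E\widehat\chi_i=D_i'(\gamma_i)(\widetilde\gamma_i-\gamma_i)+o_\P(n^{-1/2}).
\]
Also $\|\widehat\chi_i-\chi_i\|_2=O_\P(r_n)$, so $(\P_n-\E)(\widehat\chi_i-\chi_i)=o_\P(n^{-1/2})$ by Chebyshev's inequality and sample splitting. The denominator in Definition~\ref{def:est} is $D_i'(\gamma_i)+O_\P(r_n+n^{-1/2})$. Since $\E\chi_i=0$, we obtain
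\begin{equation}\label{eq:gam}
\widehat\gamma_i-\gamma_i=-\P_n\chi_i/D_i'(\gamma_i)+o_\P(n^{-1/2}).
\end{equation}
In particular, $\Gamma|\widehat\gamma_i|<1$ for all $i$ with probability tending to one.

At the fixed value $g$, iterated expectations and \eqref{eq:weight} give
\[
\E\widehat\phi_a(g)-B_a(g)=\E\Big[\one(A\ne a)\Big\{G_g(\widehat\mu_a)-G_g(\mu_a)-\frac{\widehat\omega_a}{\omega_a}G_g'(\widehat\mu_a)(\widehat\mu_a-\mu_a)\Big\}\Big]=O_\P(r_n^2),
\]
and the same holds at $-g$. Bounding the empirical process term as before,
\[
\P_n\widehat\phi(g)-\cU(g)=(\P_n-\E)\phi(g)+o_\P(n^{-1/2}).
\]
Finally, $\P_n\partial_\gamma\widehat\phi(g)$ converges in probability to $\E\{\partial_\gamma\phi(g)\}=\cU'(g)$, and $\partial_\gamma^2\widehat\phi$ is bounded near $g$. Therefore
\[
\widehat\cU_{i,\sigma}-\P_n\widehat\phi(g)=\sigma\Gamma\,\cU'(g)(\widehat\gamma_i-\gamma_i)+o_\P(n^{-1/2}).
\]
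Combining the last two displays with \eqref{eq:gam} gives \eqref{eq:if}. \qed

\subsection*{Proof of Corollary~\ref{cor:ci}}

With probability tending to one, the estimated influence functions are bounded and Lipschitz in the estimated nuisance values and scalars. All of these estimates are consistent, so each $\widehat s_{i,\sigma}$ is consistent. Fix any $(i,\sigma)$ with $\sigma\gamma_i=M$. By Theorem~\ref{thm:est} and the central limit theorem, the upper limit for $(i,\sigma)$ falls below $\cU(\Gamma M)$ with probability $\tau/2+o(1)$. Likewise, the lower limit for $(i,-\sigma)$ exceeds $\cL(\Gamma M)$ with probability $\tau/2+o(1)$. The stated interval contains both limits, and $\psi_*\in[\cL(\Gamma M),\cU(\Gamma M)]$ by Theorem~\ref{thm:main}. A union bound completes the proof. \qed

\end{document}
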